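\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\logit}{logit}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\En}{\mathcal{E}}

\title{Masking of two-sample differences by shared structure\\ in the divide-merge Markov tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The divide-merge Markov tree of Soriano and Ma learns one partition, which has to describe both what two samples share and how they differ. We ask what the first task costs the second. The shared density is fitted by cells of a certain size, and we prove that the posterior does not cut across many of these cells to expose a weak difference. For a contrast between the halves of a box that the cells do not resolve, the detection boundary for $n\|f_1-f_2\|_2^2$ is, up to logarithms, the number of cells that the box meets. On a smooth background in dimension $p$, a local shift that is spread over $q$ coordinates must therefore involve $n^{q/(p+2)+o(1)}$ observations, although a power of $\log n$ suffices once those coordinates are discarded. For smaller shifts the posterior probability of the null tends to one, and changing the rejection threshold does not restore power. Conditioning the same recursion on the pooled sample lowers the boundary to $O(\log n)$.
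\end{abstract}

\section{Introduction}

P\'olya tree tests compare two samples by halving the sample space repeatedly and asking, at each cut, whether the two distributions share out their mass in the same way \citep{holmes,mawong}. In several dimensions the direction of each cut must be chosen, and the optional P\'olya tree of \citet{wongma} leaves this choice to the posterior. The divide-merge Markov tree (DMMT) of \citet{sm14}, later developed into multi-resolution scanning \citep{sm17}, combines such a random partition with hidden states that mark the cuts at which the distributions differ. The hope is that a difference involving a few coordinates will attract cuts in those coordinates, so that the others do little harm.

The partition has a second job, however. It must also fit the density that the samples have in common, which we call the \emph{background}. This paper asks how large a difference must be to redirect a partition that the background is already using. There are earlier hints that the two jobs conflict. \citet{mawong} saw in simulations that correlation among the variables reduces power. \citet{sm14} advise centering the prior at the common shape, when it is known, to gain power. \citet{awayaxuma} motivate their models for density ratios by remarking that estimating the common structure is inefficient. We know of no result that quantifies the loss.

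We show that the loss is a power of the sample size. A smooth background in dimension $p$ is fitted by cells with sides of order $w=(\log n/n)^{1/(p+2)}$. We prove that the posterior does not cut any side much below $w$ until all sides are of order $w$ (Theorem~\ref{thm:shape}). The reason is that an earlier cut of this kind obliges the tree to describe the same background twice, once on each side. A fine difference must consequently be found within a single cell, and the evidence in different cells does not accumulate. The detection boundary is then the number of cells that the difference meets, up to logarithms (Theorems~\ref{thm:mask} and~\ref{thm:boundary}). The same happens to a global difference in a coordinate on which the background does not depend, and there we find the boundary up to a constant. For local shifts we also show that the posterior odds can be coupled with their null version up to any polynomially small error, so the failure is not one of calibration (Theorem~\ref{thm:couple}).

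Earlier theory for these tests concerns consistency at fixed distributions \citep{holmes,sm14}, including the limit of the posterior on trees and states \citep{awayama}. For one sample, \citet{liuwong} give contraction rates under multivariate adaptive partitions. \citet{castillorockova} and \citet{castillorand} obtain supremum norm rates by controlling the tree posterior in one dimension, where reaching a local feature costs only an extra logarithm. Like them, we compare trees through their marginal likelihoods, and we use a penalized approximation error of the kind studied by \citet{donoho}. The main new step is a slicing argument, Lemma~\ref{lem:slice}, which shows that one premature cut raises this penalized error by a constant factor.

Section~\ref{sec:method} states the results, together with a conditional version of the test that avoids the loss. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} discusses what is left open. All proofs are in the Supplementary Material that follows the references.

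\section{Method}\label{sec:method}

\subsection{Partitions and the prior}

Let $\Omega=[0,1)^p$. A \emph{box} is a product $A=A_1\times\dots\times A_p$ of dyadic intervals. Its level is $k$ if its volume is $|A|=2^{-k}$. The \emph{cut} $(A,j)$ halves the side $A_j$ and produces the children $A^j_l$ and $A^j_r$. A \emph{tree} $T$ on $A$ is obtained by cutting recursively from $A$, without passing a maximal level $K$. We write $|T|$ for its number of cuts; the trivial tree has none. A \emph{configuration} $\sigma$ is a tree in which each cut is marked ``divide'' or ``merge''.

We use the default prior of \citet[Section 2.6]{sm14}, with any fixed $\beta,\gamma\in(0,1)$. Given the state of its parent, a node of level $k<K$ divides, merges or stops with probabilities
\[
\begin{array}{l|ccc}
&\text{divide}&\text{merge}&\text{stop}\\ \hline
\text{parent divides}&\beta&(1-\beta)/2&(1-\beta)/2\\
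\text{parent merges}&\gamma2^{-k}&(1-\gamma2^{-k})/2&(1-\gamma2^{-k})/2.
\end{array}
\]
The root uses the first row, and nodes of level $K$ stop. A node that does not stop is cut in a uniformly chosen direction. The two distributions send $\mathrm{Beta}(1/2,1/2)$ fractions of their mass to the left child. These fractions are independent at a divide cut and equal at a merge cut. Both distributions are uniform on each leaf.

The data $\x$ consist of two independent i.i.d.\ samples of sizes $n_1$ and $n_2$, where $n=n_1+n_2\to\infty$ and $n_1/n$ has a limit in $(0,1)$. Let $n_t(A)$ count the points of sample $t$ in $A$, and let $n_0(A)=n_1(A)+n_2(A)$. Put
\[
M(u,v)=2^{u+v}\,\frac{\Gamma(u+1/2)\Gamma(v+1/2)}{\Gamma(1/2)^2\,\Gamma(u+v+1)},
\qquad M_t(A,j)=M\big(n_t(A^j_l),n_t(A^j_r)\big).
\]
The marginal likelihood $L(\sigma)$ is the product of $M_0$ over the merge cuts and $M_1M_2$ over the divide cuts. The posterior probability of $\sigma$ is proportional to its \emph{weight} $\pi(\sigma)L(\sigma)$, where $\pi$ is the prior. The null hypothesis $H_0$ is the event that no cut divides. The local Bayes factor of a cut is
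\[
b(A,j)=M_1(A,j)M_2(A,j)/M_0(A,j).
\]

\subsection{The background and its cells}

We write the true densities as
\[
f_1=f+\frac{n_2}{n}\Delta,\qquad f_2=f-\frac{n_1}{n}\Delta .
\]
The background $f$ is thus the density of the pooled sample, and it is fixed. The difference $\Delta=f_1-f_2$ may change with $n$. We assume that it vanishes outside a fixed set $U\subset\Omega$ and that $|\Delta|\le\frac12\inf f$.

Suppose that $f$ depends only on the first $r$ coordinates, $1\le r\le p$, and call these \emph{active}. The usual case is $r=p$. For a box $B$, let $d(B)$ be its longest active side length and $f_B$ the average of $f$ on $B$. Let $U^\xi$ be the set of points within distance $\xi$ of $U$ in the maximum norm. We assume throughout that, for some $\alpha\in(0,1]$, $\xi\in(0,1)$ and $c_f>0$:
\begin{enumerate}
\item[(B1)] $f$ is bounded away from zero and H\"older continuous of order $\alpha$.
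\item[(B2)] $\int_B(f-f_B)^2\ge c_f|B|\,d(B)^{2\alpha}$ for every box $B$ that meets $U^\xi$.
\end{enumerate}
Condition (B2) says that the background is not flat near the difference. Both conditions hold with $\alpha=1$ if $f$ is positive and $C^1$ on $[0,1]^p$ and no active partial derivative vanishes on the closure of $U$. Indeed, choose $\xi$ so that these derivatives are bounded away from zero on $U^{2\xi}$. If $z\in B\cap U^\xi$, then $z+\xi(B-z)$ lies in $B\cap U^{2\xi}$, and integrating over this set along its longest active side gives (B2).

The resolution of the background is
\[
w=(\log n/n)^{1/(r+2\alpha)},\qquad\text{so that}\qquad nw^{r+2\alpha}=\log n .
\]
We let the maximal level grow with $n$ in any way such that
\begin{equation}\label{eq:K}
2^{-K}=o(w^r)\qquad\text{and}\qquad n2^{-K}\ge(\log n)^{2p+5}.
\end{equation}
The trees may therefore go far below the resolution of the background, down to boxes holding a power of $\log n$ observations.

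Let $\eta\in(0,1)$ be a small constant, determined by the background in Lemma~\ref{lem:slice}, and let $a$ be the power of two in $(\eta w/2,\eta w]$. A \emph{cell} is a box whose active sides have length $a$ and whose other sides are $[0,1)$. A box is \emph{coarse} if it is a union of cells. A cut is \emph{coarse} if its children are coarse, and \emph{fine} otherwise. The \emph{energy} of the difference on a set $B$ is
\[
\En(B)=n\int_B\Delta^2 .
\]
All constants may depend on $p$, $\beta$, $\gamma$, $\lim n_1/n$, $f$, $U$ and the constants in (B1) and (B2). They do not depend on $n$ or $\Delta$.

\subsection{The posterior partition}

\begin{definition}
Given $D,D'\ge2$, a tree on $\Omega$ is \emph{regular} if each of its nodes $A$ that meets $U$ satisfies the following two conditions.
\begin{enumerate}
\item[(R1)] If $|A|\ge Dw^r$, then $A$ is cut, and the cut is coarse.
\item[(R2)] $|A|\ge w^r/D'$.
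\end{enumerate}
\end{definition}

Follow a branch of a regular tree towards a point of $U$. By (R1), the nodes are coarse up to and including the first one of volume less than $Dw^r$. By (R2), boundedly many cuts follow. Hence every node that meets $U$ has active sides at least $a/(DD')$, and every leaf that meets $U$ has all its active sides of order $w$.

\begin{theorem}\label{thm:shape}
\emph{(Shape of the partition)}
There is $c_0>0$, and for each $\lambda>0$ there are $D$ and $D'$, such that the following holds. If $\En(Q)\le c_0\log n$ for every cell $Q$, then with probability tending to one
\[
\Pr(\text{the tree is not regular}\mid\x)\le n^{-\lambda}.
\]
The same bound holds for $\Pr(\,\cdot\mid H_0,\x)$ without any condition on the energy.
\end{theorem}

The hypothesis limits the energy in each cell separately. The total energy can be a power of $n$ and still fail to change the shape of the partition.

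\subsection{Power of the two-sample test}

\begin{theorem}\label{thm:mask}
\emph{(Masking)}
There is $c_1\in(0,c_0]$ such that, if $\int_Q\Delta=0$ and $\En(Q)\le c_1\log n$ for every cell $Q$, then $\Pr(H_0\mid\x)\to1$ in probability.
\end{theorem}

To see how sharp this is, consider the differences that ought to suit the DMMT best, namely those that one divide cut can express. A \emph{box alternative} is
\[
\Delta=\delta\,\big(1_{R^j_l}-1_{R^j_r}\big),
\]
where the box $R\subset U$, the direction $j$ and the amplitude $\delta>0$ may depend on $n$. Its energy is $\En(R)=n\delta^2|R|$. We call it \emph{unresolved} if $j>r$ or $|R_j|\le a$. In that case $\Delta$ integrates to zero on each cell. Let
\[
N(R)=\prod_{i\le r}\max\{1,|R_i|/a\},\qquad h(R)=1+\log_2\frac{N(R)a^r}{|R|}.
\]
Here $N(R)$ is the number of cells that meet $R$. Each such cell meets $R$ in a box of volume $|R|/N(R)$, which is reached from the cell by $h(R)-1$ cuts.

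\begin{theorem}\label{thm:boundary}
\emph{(Detection boundary)}
There is $C_1<\infty$ such that the following hold for every sequence of unresolved box alternatives.
\begin{enumerate}
\item If $\En(R)\le c_1N(R)\log n$, then $\Pr(H_0\mid\x)\to1$ in probability.
\item If $\En(R)\ge C_1h(R)N(R)\log n$ and $|R|/N(R)>2^{-K}$, then $\Pr(H_0\mid\x)\to0$ in probability.
\end{enumerate}
\end{theorem}

The last condition only says that the tree is allowed to cut the intersection of $R$ with a cell. It implies $h(R)\le1+\log_2n$. The two bounds thus match up to one logarithm, and up to a constant when $h(R)$ is bounded.

\citet{sm14} assess their test by ROC curves, which allow any threshold. One might hope that a masked difference still moves the posterior odds
\[
O(\x)=\frac{1-\Pr(H_0\mid\x)}{\Pr(H_0\mid\x)}
\]
away from their null distribution. For local differences it does not.

\begin{theorem}\label{thm:couple}
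\emph{(Coupling with the null)}
For each $\lambda>0$ there is $\varepsilon>0$ with the following property. Consider box alternatives with $j\le r$, $|R_j|\le\varepsilon w$ and $\En(R)\le c_1N(R)\log n$. The data $\x$ can be coupled with data $\x'$, consisting of two independent samples from $f$ of the same sizes, so that
\[
P\big(|\log O(\x)-\log O(\x')|\le n^{-\lambda}\big)\to1 .
\]
In particular, $P(\log O(\x)>t+n^{-\lambda})\le P(\log O(\x')>t)+o(1)$ uniformly in the threshold $t$.
\end{theorem}

\subsection{Conditioning on the pooled sample}

The loss comes from letting the pooled sample choose the partition, and it can be removed without changing the prior on configurations. Let $\bar b(A,j)$ be the average of $b(A,j)$ over all permutations of the sample labels within $A$. This is a hypergeometric sum. Define
\[
\Lambda=\sum_\sigma\pi(\sigma)\prod_{\text{divide cuts of }\sigma}\frac{b(A,j)}{\bar b(A,j)} .
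\]
The forward recursion of \citet[Lemma 1]{sm14} computes $\Lambda$ if each stop and each merge cut is given the factor $1$ and each divide cut the factor $b/\bar b$. The ingredients are familiar. Hypergeometric conditioning on a tree is used by \citet[Section 4]{holmes} and \citet{mamao}, and logarithmic boundaries are typical of scans and averaged likelihood ratios \citep{walther,chanwalther}. We record the result as a benchmark for Theorem~\ref{thm:boundary}.

\begin{proposition}\label{prop:cond}
If the two samples have the same distribution, whatever it is, then $E\Lambda=1$, and so $P(\Lambda\ge n)\le1/n$. There is $C_2<\infty$ such that $P(\Lambda\ge n)\to1$ for all box alternatives with $|R|>2^{-K}$ and $\En(R)\ge C_2\log n$.
\end{proposition}

\section{Examples}\label{sec:examples}

In both examples we take the largest $K$ allowed by \eqref{eq:K}.

\subsection{Example 1: a local shift}

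Let $f$ be a finite normal mixture conditioned on $\Omega$. Its partial derivatives are analytic and not identically zero, so almost every point has a neighborhood $U$ for which our assumptions hold with $r=p$ and $\alpha=1$. Let $R\subset U$ have $q$ fixed sides, $1\le q<p$, and $p-q$ thin sides of a common length at most $a$. Let $j$ be one of the thin directions and fix $\delta$. This describes a small subpopulation, defined by narrow ranges of $p-q$ markers, that is displaced in one of these markers. Its size is of order $n|R|$, and
\[
N(R)\asymp(n/\log n)^{q/(p+2)} .
\]
Theorem~\ref{thm:boundary} gives
\[
\Pr(H_0\mid\x)\to
\begin{cases}
1&\text{if } n|R|\le n^{q/(p+2)},\\
0&\text{if } n|R|\ge n^{q/(p+2)}(\log n)^{2p+6},
\end{cases}
\]
and in the first case Theorem~\ref{thm:couple} applies too. The exponent is $1/4$ in the plane. It is $5/9$ when two markers out of seven define the subpopulation. When a single marker defines it, the exponent tends to one as $p$ grows.

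Now discard the $q$ other coordinates. At almost every location the marginal background again satisfies the assumptions. The marginal difference is a box alternative whose energy has the same order, and if $n|R|\le n^{q/(p+2)}$ it meets only one cell. The DMMT detects it as soon as $n|R|\ge(\log n)^{2p+6}$. So does $\Lambda$ on the full data, without being told which coordinates matter.

\subsection{Example 2: a global difference}

Let $p=r+1$, $U=R=\Omega$ and $j=p$. The two distributions give the half space $\{x_p<1/2\}$ probabilities that differ by $\delta/2$. A two-by-two table detects this once $\delta\gg n^{-1/2}$, and the DMMT could form that table with its first cut. Here $N(R)=a^{-r}$ and $h(R)=1$, so its boundary is, up to a constant,
\[
\delta\asymp(\log n/n)^{\alpha/(r+2\alpha)} .
\]
For $f(x)=1/2+x_1$ on the square this is $(\log n/n)^{1/3}$.

The exponent can be arbitrarily small, even in the plane. For $\alpha\in(0,1)$, take $f(x)$ proportional to $1+g(x_1)$, where $g(u)=\sum_{i\ge0}2^{-i\alpha}\operatorname{dist}(2^iu,\mathbb Z)$ is the Takagi--Landsberg function, which is H\"older of order $\alpha$. On a dyadic interval of length $2^{-k}$, $g(u)$ is an affine function plus $2^{-k\alpha}g(2^ku)$. The second term is symmetric about the midpoint, hence uncorrelated with the first, and (B2) follows. Thus for every $\epsilon>0$ there is a fixed continuous background on which a difference of order $n^{-\epsilon}$ in the probability of a half space leads to $\Pr(H_0\mid\x)\to1$.

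\section{Conclusion}\label{sec:conclusion}

The adaptive partition of the DMMT follows the background, and a difference that the background does not resolve must be strong enough to be found in one cell. In one dimension an unresolved box meets a single cell, so the price is logarithmic. In two or more dimensions it can be a power of $n$. This is compatible with the consistency theorems of \citet{sm14}, which concern fixed alternatives. It also does not conflict with their flow cytometry analysis, where the difference is an excess of mass that coarse cuts can see.

Several questions remain. We have not determined whether the factor $h(R)$ in Theorem~\ref{thm:boundary} is needed when it is unbounded. We have not treated contrasts across active sides longer than $a$, for which the order of the coarse cuts matters. Our proofs use midpoint cuts, a uniform baseline and the depth bound \eqref{eq:K}, and they do not cover the later variants of \citet{sm17} and \citet{awayama}.

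\clearpage
\section*{Supplementary Material}

Throughout, $n$ is large, and $c$ and $C$ are positive constants that may change from line to line.

\subsection*{S.1 Preliminaries}

There are at most $(k+1)^{p-1}2^k$ boxes of level $k$, hence at most $n^2$ of level at most $K$. A box carries at most $(4p)^i$ trees with $i$ cuts.

Put
\[
\phi(u,v)=u\log(u/v)-u+v,\qquad \kl(\theta,\theta')=\phi(\theta,\theta')+\phi(1-\theta,1-\theta').
\]
We have $\phi(u,v)\asymp(u-v)^2/v$ when $u/v$ is bounded away from zero and infinity. Stirling's formula gives the classical estimate for the mixture of \citet{kt}: uniformly in $m=u+v\ge1$ and $\theta\in(0,1)$,
\begin{equation}\label{eq:stirling}
M(u,v)\asymp m^{-1/2}(2\theta)^u(2-2\theta)^v\exp\{m\kl(u/m,\theta)\}.
\end{equation}
Taking $\theta=1/2$ shows that $M_0(A,j)\ge cn^{-1/2}$ for every cut.

Let $Y=\phi(X,\mu)$ with $X\sim\mathrm{Poisson}(\mu)$, or $Y=m\kl(X/m,\theta)$ with $X\sim\mathrm{Binomial}(m,\theta)$, where $Y=0$ if $m=0$. Chernoff's bound gives $P(Y>y)\le2e^{-y}$, so
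\begin{equation}\label{eq:mgf}
Ee^{\tau Y}\le2/(1-\tau),\qquad0<\tau<1 .
\end{equation}

For a tree $T$ on $A$, let $f_T$ equal $f_B$ on each leaf $B$, and define
\[
\bias(T)=n\int_A\phi(f,f_T),\qquad
\pen(T)=\frac12\sum_{\text{cuts }(B,j)\text{ of }T}\log(n|B|).
\]
Put $\cost(T)=\bias(T)+\pen(T)$, and let $\opt(A)$ be the least cost of a tree on $A$. Among functions $g$ that are constant on the leaves, $f_T$ minimizes $\int_A\phi(f,g)$. Also
\[
\bias(T)=n\int_Af\log(f/f_T)\asymp n\int_A(f-f_T)^2 .
\]
By \eqref{eq:K}, $|T|\le\pen(T)/\log\log n$. We write $\|T\|=|T|+\log n$.

Let $F_0,F_1,F_2$ be the measures with densities $f,f_1,f_2$, and put $n_0=n$. For a cut $(B,j)$ and $t=0,1,2$, put
\[
\theta_t=F_t(B^j_l)/F_t(B),\qquad\hat\theta_t=n_t(B^j_l)/n_t(B).
\]
The $\theta_t$ are bounded away from zero and one. Sums and products over $x\in A$ run over the pooled observations in $A$.

\begin{lemma}\label{lem:event}
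There is an event $\mathcal G_n$ with $P(\mathcal G_n)\to1$ on which, for every box $A$ of level at most $K$ and every tree $T$ on $A$,
\begin{align}
\sum_{\text{leaves }B}\phi\big(n_t(B),n_tF_t(B)\big)&\le C\|T\|,\qquad t=0,1,2,\label{eq:ev1}\\
\Big|\sum_{x\in A}\log\frac{f_T(x)}{f(x)}+\bias(T)\Big|&\le C\sqrt{\bias(T)\|T\|}+C\|T\|.\label{eq:ev2}
\end{align}
\end{lemma}

\begin{proof}
Replace the sample sizes by independent Poisson variables with means $n_1$ and $n_2$. Both equal their means with probability at least $c/n$, so returning to fixed sizes multiplies a probability by at most $Cn$. By the counts of boxes and trees above, it suffices to show that in the Poisson model each inequality fails with probability at most $2e^{-C'\|T\|}$, where $C'$ can be made arbitrarily large by increasing $C$.

The samples are now Poisson processes, and their union has intensity $nf$. The $|T|+1$ terms in \eqref{eq:ev1} are independent. By \eqref{eq:mgf}, the exponential of half their sum has mean at most $4^{|T|+1}$, and Markov's inequality applies. For \eqref{eq:ev2}, the function $\psi=\log(f_T/f)$ is uniformly bounded, $n\int_Af\psi=-\bias(T)$, and $n\int_Af\psi^2\le C\bias(T)$. Bernstein's inequality for Poisson integrals gives the bound.
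\end{proof}

Apply \eqref{eq:ev1} to trivial trees and use \eqref{eq:K}. On $\mathcal G_n$ this gives, for all boxes of level at most $K$ and all cuts of boxes of smaller level,
\begin{equation}\label{eq:counts}
n_t(B)\asymp n|B|,\qquad n|B|(\hat\theta_t-\theta_t)^2\le C\log n,\qquad t=0,1,2 .
\end{equation}
By \eqref{eq:stirling} it follows that, on $\mathcal G_n$ and for any $\theta\in(0,1)$,
\begin{equation}\label{eq:b}
b(B,j)\asymp(n|B|)^{-1/2}\exp\Big\{\sum_{t=1,2}n_t(B)\kl(\hat\theta_t,\theta)-n_0(B)\kl(\hat\theta_0,\theta)\Big\}.
\end{equation}
The choice $\theta=\hat\theta_0$ shows that $b(B,j)\ge cn^{-1/2}$.

\subsection*{S.2 The likelihood and the cost of a tree}

Put $\ell(A)=\sum_{x\in A}\log\{f(x)/f_A\}$.

\begin{lemma}\label{lem:lik}
For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, for large $n$ and on $\mathcal G_n$, every configuration $\sigma$ with tree $T$ on a box $A$ satisfies
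\begin{equation}\label{eq:upper}
\log L(\sigma)-\ell(A)\le-(1-\epsilon)\cost(T)+C_\epsilon\log n+C\En(A).
\end{equation}
If $\sigma$ has no divide cut, then
\begin{equation}\label{eq:two}
|\log L(\sigma)-\ell(A)+\cost(T)|\le\epsilon\cost(T)+C_\epsilon\log n .
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:stirling} at each cut $(B,j)$ with $\theta=\theta_0$. Since $2\theta_0=f_{B^j_l}/f_B$ and $2-2\theta_0=f_{B^j_r}/f_B$, the factors $(2\theta)^u(2-2\theta)^v$ multiply to $\prod_{x\in A}f_T(x)/f_A$. By \eqref{eq:counts}, the powers $m^{-1/2}$ contribute a factor of order $(n|B|)^{-1/2}$ at a merge cut and a smaller one at a divide cut. Hence
\begin{equation}\label{eq:expand}
\log L(\sigma)-\ell(A)\le\sum_{x\in A}\log\frac{f_T(x)}{f(x)}-\pen(T)+V+C|T| .
\end{equation}
Here $V\ge0$ is the sum of $n_0(B)\kl(\hat\theta_0,\theta_0)$ over the merge cuts and of $\sum_{t=1,2}n_t(B)\kl(\hat\theta_t,\theta_0)$ over the divide cuts. If no cut divides, the reverse inequality holds with $-C|T|$ in place of $C|T|$.

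To bound $V$, sum over the cuts the identity
\[
(u+v)\kl\Big(\frac u{u+v},\frac\mu{\mu+\nu}\Big)=\phi(u,\mu)+\phi(v,\nu)-\phi(u+v,\mu+\nu).
\]
If no cut divides, this gives $V\le\sum_{\text{leaves}}\phi(n_0(B),nF_0(B))\le C\|T\|$. In general, convexity of $\kl(\cdot,\theta_0)$ shows that the merge term of a cut is at most its divide term. Using \eqref{eq:counts}, \eqref{eq:ev1} and the Cauchy--Schwarz inequality, we get
\begin{align*}
V&\le\sum_{t=1,2}\sum_{\text{leaves}}\phi\big(n_t(B),n_tF_0(B)\big)\\
&\le C\sum_{t=1,2}\sum_{\text{leaves}}\Big\{\phi\big(n_t(B),n_tF_t(B)\big)+\frac n{|B|}\Big(\int_B\Delta\Big)^2\Big\}
\le C\|T\|+C\En(A).
\end{align*}
The right side of \eqref{eq:ev2} is at most $\epsilon\bias(T)+C_\epsilon\|T\|$. Any fixed multiple of $|T|$ is at most $\epsilon\pen(T)$ for large $n$. Substituting in \eqref{eq:expand} and in its reverse proves both claims.
\end{proof}

The next lemma is deterministic, and it fixes the constant $\eta$.

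\begin{lemma}\label{lem:slice}
There are $\eta,\kappa\in(0,1)$ and $D_0$ such that, for large $n$, every coarse box $A$ that meets $U$ and has $|A|\ge D_0w^r$ has the following properties.
\begin{enumerate}
\item $\opt(A)\ge\kappa|A|w^{-r}\log n$.
\item If a tree $T$ on $A$ is trivial or begins with a fine cut, then $\cost(T)\ge(1+\kappa)\opt(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\eta$, although the required size of $n$ does.

\emph{Step 1: an upper bound for $\opt(A)$.}
Let $s_i=|A_i|$, so that $|A|=\prod_{i\le r}s_i$, and put $m(W)=\prod_{i\le r}\max\{1,s_i/W\}$. Let $W$ be the least power of two with $n|A|W^{2\alpha}\ge m(W)\log n$. Write $m=m(W)$ and $G=n|A|W^{2\alpha}$. Since $m\ge|A|/W^r$, we have $W\ge w\ge a$. Together with the minimality of $W$ and $m(W/2)\le2^rm$, this gives
\begin{equation}\label{eq:G}
|A|w^{-r}\log n\le G,\qquad m\log n\le G\le2^{r+2}m\log n .
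\end{equation}
In particular $m\ge2^{-r-2}D_0$. Cut $A$ into $m$ boxes with active sides $\min\{s_i,W\}$. Their volume is $|A|/m\ge a^r$, so \eqref{eq:K} allows this tree. By (B1) its bias is at most $CG$, and its penalty is at most $m\log n$. Hence $\opt(A)\le C_3G$ for a constant $C_3$.

\emph{Step 2: a tree that fits well has many cuts.}
We claim that there is $c_3>0$ such that every tree $T$ on $A$ satisfies
\begin{equation}\label{eq:many}
\bias(T)\le2C_3G\quad\Longrightarrow\quad\pen(T)\ge c_3G .
\end{equation}
Take $z\in A\cap U$. The set $z+\xi(A-z)$ lies in $A\cap U^\xi$, so the leaves that meet $U^\xi$ have total volume at least $\xi^p|A|$. Let $J\ge1$ be a power of two. By (B2), those among them with $d(B)>JW$ have total volume at most
\[
\frac{C\bias(T)}{n(JW)^{2\alpha}}\le CJ^{-2\alpha}|A| .
\]
Fix $J$ so that this is at most $\xi^p|A|/2$. The leaves with $d(B)\le JW$ then cover a volume of at least $\xi^p|A|/2$. Each has volume at most
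\[
\prod_{i\le r}\min\{s_i,JW\}\le v:=J^r|A|/m .
\]
The number $v$ is a power of two, and $2v\le|A|$ if $D_0$ is large. So each such leaf has a proper ancestor of volume $2v$, and $T$ cuts at least $\xi^pm/(4J^r)$ boxes of that volume. For large $n$ we have $2nv\ge na^r\ge n^{\alpha/(r+2\alpha)}$. Thus $\pen(T)\ge cm\log n$, and \eqref{eq:many} follows from \eqref{eq:G}.

Every tree therefore costs at least $\min\{2C_3,c_3\}G$, which proves the first assertion. If $\bias(T)>2C_3G$, then $\cost(T)\ge2\opt(A)$. By \eqref{eq:many}, this case includes the trivial tree.

\emph{Step 3: slicing.}
It remains to treat a tree $T$ with $\bias(T)\le2C_3G$ that begins with a fine cut $(A,j)$. Either $j>r$ or $|A_j|=a$. For $x\in A$ and $y\in A_j$, let $x^y$ be $x$ with its $j$th coordinate replaced by $y$. In both cases $|f(x)-f(x^y)|\le Ca^\alpha$.

We define a tree $T_y$ on $A$, the slice of $T$ at $y$. Omit every cut of $T$ in direction $j$, retaining only the subtree of the child whose $j$th side contains $y$. Replace the $j$th side of every retained box by $A_j$. Levels do not increase, so $T_y$ is an allowed tree. Let $y$ be uniform on $A_j$.

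Consider a cut $(B,i)$ of $T$ with $i\ne j$, and write $|B_j|=2^{-u}|A_j|$. We have $u\ge1$, because $T$ begins with a cut in direction $j$. This cut is retained with probability $2^{-u}$, and its box then has volume $2^u|B|$. For large $n$,
\[
2^{-u}\log(2^un|B|)\le\tfrac12\log(n|B|)+\tfrac12\log2\le\tfrac23\log(n|B|).
\]
Hence $E\pen(T_y)\le\frac23\pen(T)$.

The function $x\mapsto f_T(x^y)$ is constant on the leaves of $T_y$, so
\[
\bias(T_y)\le n\int_A\phi\big(f(x),f_T(x^y)\big)\,dx .
\]
For $u,u',v\in[\inf f,\sup f]$ and $\epsilon\in(0,1)$,
\[
\phi(u',v)=\phi(u,v)+(u'-u)\log(u/v)+\phi(u',u)\le(1+\epsilon)\phi(u,v)+C\epsilon^{-1}(u'-u)^2 .
\]
Take $u'=f(x)$, $u=f(x^y)$, $v=f_T(x^y)$ and $\epsilon=\eta^\alpha$. If $x$ is uniform on $A$ and independent of $y$, then $x^y$ is uniform on $A$. Since $n|A|a^{2\alpha}\le\eta^{2\alpha}G$, we obtain
\[
E\bias(T_y)\le(1+\eta^\alpha)\bias(T)+C\eta^\alpha G\le\bias(T)+C\eta^\alpha G .
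\]
Combining the two averages with \eqref{eq:many},
\[
\opt(A)\le E\cost(T_y)\le\cost(T)-c_3G/3+C\eta^\alpha G .
\]
Choose $\eta$ so that $C\eta^\alpha\le c_3/6$. Then $\cost(T)\ge\opt(A)+c_3G/6\ge\{1+c_3/(6C_3)\}\opt(A)$.
\end{proof}

We also need a bound for small boxes. A coarse box $A$ with $|A|<Dw^r$ has $d(A)\le Dw^r/a^{r-1}\le C_Dw$. By (B1),
\begin{equation}\label{eq:small}
\opt(A)\le\cost(\text{trivial tree on }A)\le C_D\log n .
\end{equation}

\subsection*{S.3 Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Work on $\mathcal G_n$ and take $\epsilon=\kappa/8$. Condition on a box $A$ being a node and on the configuration outside its subtree. The posterior of the configuration on $A$ is then proportional to $\pi_A(\sigma)L(\sigma)$, where $\pi_A$ is a probability distribution that depends on the state of the parent. It gives mass at least $e^{-C(|T|+1)}$ to a tree $T$ with all cuts merging. Applying \eqref{eq:two} to an optimal tree, we see that the normalizing constant is at least
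\[
\exp\{\ell(A)-(1+2\epsilon)\opt(A)-C\log n\}.
\]
By \eqref{eq:upper}, the conditional posterior probability that the subtree on $A$ costs at least $\omega$ is therefore at most
\begin{equation}\label{eq:post}
\exp\{-(1-\epsilon)\omega+(1+2\epsilon)\opt(A)+C\log n+C\En(A)\}.
\end{equation}
If we also condition on $H_0$, then \eqref{eq:two} replaces \eqref{eq:upper} and the term $C\En(A)$ disappears. Otherwise, for coarse $A$ we have $\En(A)\le c_0|A|a^{-r}\log n$. We choose $c_0$ so that the last term in \eqref{eq:post} is at most $(\kappa^2/4)|A|w^{-r}\log n$.

Let $D\ge\max\{2,D_0\}$. If the tree is not regular, follow the branch from the root to a node that violates (R1) or (R2). This branch contains a coarse node $A$ that meets $U$ and is of one of two kinds.
\begin{enumerate}
\item $|A|\ge Dw^r$, and $A$ is a leaf or has a fine cut. By Lemma~\ref{lem:slice} we may take $\omega=(1+\kappa)\opt(A)$. As $(1-\epsilon)(1+\kappa)-(1+2\epsilon)\ge\kappa/2$, the bound \eqref{eq:post} is at most $n^{C-\kappa^2D/4}$.
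\item $Dw^r/2\le|A|<Dw^r$, and the subtree on $A$ has a node of volume less than $w^r/D'$. The subtree then cuts at least $\log_2D'$ boxes of volume at least $w^r/D'$. For large $n$ we may take $\omega=c(\log_2D')\log n$, with $c$ independent of $D'$. By \eqref{eq:small}, the bound \eqref{eq:post} is at most $n^{C_D-c\log_2D'}$.
\end{enumerate}
Choose $D$, and then $D'$, so that both bounds are at most $n^{-\lambda-2}$. Summing over the at most $n^2$ boxes $A$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
Fix $D$ and $D'$ from Theorem~\ref{thm:shape} with $\lambda=1$. Put
\[
Y(B,j)=\sum_{t=1,2}n_t(B)\kl(\hat\theta_t,\theta_t),\qquad\zeta=(\log n)^{-p-5/2}.
\]
We first show that, if $c_1$ is small, then on $\mathcal G_n$ every cut of every regular tree satisfies
\begin{equation}\label{eq:bY}
b(B,j)\le C\zeta e^{Y(B,j)} .
\end{equation}
Use \eqref{eq:b} with $\theta=\theta_0$ and drop the negative term. If the cut is coarse, or if $B$ misses $U$, then $\Delta$ integrates to zero on both children. So $\theta_1=\theta_2=\theta_0$, and \eqref{eq:bY} follows from \eqref{eq:K}.

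Otherwise, regularity shows that $|B|\ge w^r/D'$ and that $B$ lies in a coarse box of volume less than $Dw^r$. Such a box contains boundedly many cells. Since $|\theta_t-\theta_0|\le C|B|^{-1}\int_B|\Delta|$, we get
\[
n|B|(\theta_t-\theta_0)^2\le C\En(B)\le Cc_1\log n .
\]
Now use \eqref{eq:counts} and the identity
\[
\kl(\hat\theta_t,\theta_0)=\kl(\hat\theta_t,\theta_t)+(\hat\theta_t-\theta_t)(\logit\theta_t-\logit\theta_0)+\kl(\theta_t,\theta_0).
\]
For $c_1\le1$ they give $b(B,j)\le C(nw^r)^{-1/2}n^{C\sqrt{c_1}}e^{Y(B,j)}$. As $nw^r\ge n^{2\alpha/(r+2\alpha)}$, this proves \eqref{eq:bY} for small $c_1$.

Next fix a regular tree $T$ and a marking of its cuts. The divide cuts fall into maximal connected groups, and each group is a nontrivial tree $T'$ on some box $B$. Compare the prior probability of this marking with that of the marking in which all cuts merge. Only the transitions into divide nodes and into their children change. The transition into the top box $B$ of a group changes by a factor at most $C|B|$, and each other one by a factor at most $C$. So a group multiplies the prior by at most $|B|C^{|T'|}$, and it multiplies the likelihood by the product of its factors $b$. Summing over all nonempty collections of groups and using \eqref{eq:bY}, we find that the posterior odds against $H_0$ given $T$ are at most $e^S-1$, where
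\[
S=\sum_B|B|\sum_{\substack{T'\text{ on }B\\ |T'|\ge1}}\ \prod_{\text{cuts of }T'}C\zeta e^{Y} .
\]
The sum runs over all boxes of level less than $K$, so $S$ does not depend on $T$. With probability tending to one, therefore,
\[
1-\Pr(H_0\mid\x)\le n^{-1}+e^S-1 .
\]

We show that $S\to0$ in probability by bounding a fractional moment. Let $\tau=1-1/\log n$. For a fixed $T'$, reveal the counts one cut at a time from the top. Given the earlier counts, the two counts in the left child of the next cut are independent binomials with success probabilities $\theta_1$ and $\theta_2$. Hence \eqref{eq:mgf} gives $E\prod e^{\tau Y}\le(2\log n)^{2|T'|}$. Both $|B|$ and $\zeta$ are at least $1/n$, so $|B|^\tau\le e|B|$ and $\zeta^\tau\le e\zeta$. Also $\sum_B|B|\le(K+1)^p$. By subadditivity of $u\mapsto u^\tau$,
\[
ES^\tau\le C(\log n)^p\sum_{i\ge1}\{C\zeta(\log n)^2\}^i=O\big((\log n)^{-1/2}\big).\qedhere
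\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Each cell that meets $R$ has energy $\En(R)/N(R)$, so the first part follows from Theorem~\ref{thm:mask}.

For the second part, work on $\mathcal G_n$. Let $B\subset R$ be a box of level less than $K$ with $B_j=R_j$. Then $F_1(B)=F_2(B)=F_0(B)$, and the cut $(B,j)$ has $\theta_1-\theta_2=\delta|B|/\{2F_0(B)\}\ge c\delta$. Use \eqref{eq:b} with $\theta=\hat\theta_0$, then Pinsker's inequality, and then \eqref{eq:counts}. This gives
\begin{equation}\label{eq:signal}
\log b(B,j)\ge cn|B|(\hat\theta_1-\hat\theta_2)^2-C\log n\ge cn\delta^2|B|-C\log n .
\end{equation}

Let $Z_0$ and $Z_1$ be the total weights of the configurations in $H_0$ and outside it. Fix $z\in R$, and take $D$ from Theorem~\ref{thm:shape} with $\lambda=1$. Every regular tree has a coarse node that contains $z$ and has volume less than $Dw^r$. By the last assertion of that theorem, there is one such box $A$ for which the null configurations having $A$ as a node weigh at least $Z_0/(2n^2)$.

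Their weight factorizes as $Z_{\rm out}Z_{\rm in}$, where $Z_{\rm in}$ is the sum of $\pi_A(\sigma)L(\sigma)$ over configurations on $A$ with no divide cut. The trivial tree has $L=1$, so \eqref{eq:two} and \eqref{eq:small} give $\ell(A)\le C\log n$. A second use of \eqref{eq:two} gives $Z_{\rm in}\le n^C$. Hence $Z_{\rm out}\ge n^{-C}Z_0$.

Put $B=A\cap R$. Since $A$ contains the cell of $z$, we have $|B|\ge|R|/N(R)>2^{-K}$. Since the alternative is unresolved, $B_j=R_j$. Consider the configuration on $A$ that reaches $B$ by merge cuts, makes the divide cut $(B,j)$, and stops everywhere else. It has $1+\log_2(|A|/|B|)\le Ch(R)$ cuts, and its prior probability is at least $n^{-1}e^{-Ch(R)}$. Its likelihood is $b(B,j)$ times one factor $M_0\ge cn^{-1/2}$ for each cut. Attaching it to each outside configuration counted in $Z_{\rm out}$ and using \eqref{eq:signal}, we obtain
\[
\log(Z_1/Z_0)\ge c\,\En(R)/N(R)-Ch(R)\log n .
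\]
This is at least $\log n$ when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:couple}]
Take $D$ and $D'$ from Theorem~\ref{thm:shape} with $\lambda+2$ in place of $\lambda$, and let $\varepsilon=\eta/(2DD')$. Construct $\x'$ from $\x$ as follows. For each observation in $R$, independently redraw its $j$th coordinate from the density on $R_j$ proportional to $f$, holding the other coordinates fixed. Since $\int_{R_j}\Delta\,dx_j=0$, the new observations are independent with density $f$.

A node of a regular tree either misses $R$, or has $j$th side of length at least $a/(DD')\ge|R_j|$. In the second case that side contains $R_j$ or is disjoint from it. In neither case does redrawing change the counts in the node. Each configuration with a regular tree therefore has the same weight for $\x$ and for $\x'$. Let $Z_0^*$ and $Z_1^*$ be the total weights of these configurations in $H_0$ and outside it.

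The following three statements hold with probability tending to one. First, by Theorem~\ref{thm:shape}, for either data set the remaining configurations weigh at most $2n^{-\lambda-2}(Z_0^*+Z_1^*)$. Second, Theorem~\ref{thm:mask} then gives $Z_1^*\le Z_0^*$. Third, $Z_1^*\ge cn^{-1/2}Z_0^*$. To see this, note that the root of a regular tree is cut. Changing that cut from merge to divide multiplies the prior by at least a constant, and the likelihood by a factor $b\ge cn^{-1/2}$.

The remaining weight is thus at most $Cn^{-\lambda-3/2}\min\{Z_0^*,Z_1^*\}$. So both $\log O(\x)$ and $\log O(\x')$ are within $Cn^{-\lambda-3/2}$ of $\log(Z_1^*/Z_0^*)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cond}]
Under the null, and given the pooled observations, the labels are arranged uniformly at random. Fix $\sigma$ and reveal the label counts one cut at a time from the root. Given the counts revealed before the cut $(A,j)$, the labels within $A$ are still arranged uniformly, so $b(A,j)/\bar b(A,j)$ has conditional mean one. The product for each $\sigma$ therefore has mean one, and $E\Lambda=1$.

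For the power, consider the beta-binomial probabilities
\[
P_{u,v}=\binom{u+v}{u}2^{-u-v}M(u,v)=\frac{\Gamma(u+1/2)\Gamma(v+1/2)}{\Gamma(1/2)^2\,u!\,v!}\ge\frac c{u+v+1}.
\]
If a cut has counts $(u_t,v_t)$ in sample $t$, then the hypergeometric probability of this table, multiplied by $b$, equals $P_{u_1,v_1}P_{u_2,v_2}/P_{u_1+u_2,v_1+v_2}$. Summing over the tables with the given margins yields $\bar b\le Cn$.

The configuration that reaches $R$ by merge cuts, makes the divide cut $(R,j)$ and stops elsewhere has at most $K\le\log_2n$ cuts. Its prior probability is therefore at least $n^{-C}$. The derivation of \eqref{eq:signal} did not use that the alternative is unresolved. Taking $B=R$ there gives $\log\Lambda\ge c\,\En(R)-C\log n$ on $\mathcal G_n$, which is at least $\log n$ when $C_2$ is large.
\end{proof}

\end{document}
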